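# Parametric Resonance Limits Adaptation Speed in a Lightly Damped Model of Electric Fish Tracking

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yang et al. model refuge tracking in *Eigenmannia virescens* by an adaptive frequency identifier that tunes a lightly damped oscillator inside a delayed feedback loop. We ask whether a bounded stimulus can make the identifier pump this oscillator into instability. We let the oscillator's damping and gain tend to zero in proportion, which preserves the single-sine Bode plot. We assume that the loop without the oscillator is stable and that the frequency estimate stays in a band of stable frozen loops. In this limit we determine the exact critical stimulus power, over all stimuli with bounded peaks and bursts and with no restriction on bandwidth. Below it the loop is stable. Above it a finite sum of sines causes exponential growth. For a diagonal or lower triangular identifier matrix, the threshold is a speed limit: the learning rate must stay below about 3.198 times the decay rate of the loop, multiplied by the cosine of the identifier's phase lag. Finally, for every adaptive gain and an open set of phases, a third harmonic of the order of the damping ratio destabilizes the tracking of a sinusoid.

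## I. Introduction

The glass knifefish *Eigenmannia virescens* follows a moving refuge, and it follows a slow sinusoid better when the sinusoid is presented alone than when it is part of a sum of sines [1]. Yang, Oliveira, Whitcomb, Pait, Sznaier and Cowan [2] model the single-sine behavior with two components. An identifier estimates the stimulus frequency, and the estimate sets the stiffness of a damped oscillator that serves as an internal model. For a sinusoidal stimulus, they prove that the loop converges to the one with perfect information. The identifier's rate and the loop's rate are independent in that result, so fast learning carries no cost.

This paper shows that the two rates are coupled once other stimuli are allowed. The estimate then ripples, and ripple at twice the oscillator's frequency feeds energy into it. This is classical parametric resonance [3]. Here, however, the modulation is not free. It is produced by the same update law that selects the oscillator's frequency, and the problem is to find how much pumping that law permits.

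The closest results on adaptive internal models give sufficient conditions. Afshar and Paunonen [4] analyze a similar cascade when the estimates converge. Li and Weiss [5] treat unknown harmonic exosystems with noise, using a consistent estimator. Bin, Bernard and Marconi [6] relate approximate regulation to the identifier's prediction error. Total-variation criteria for time-varying systems [7], [8] do not need convergence, but they need a bound on the variation of the estimate, which stimulus power does not supply here. Stability boundaries are known for slow adaptation with unmodeled dynamics [9] and for frequency-locked loops near a sinusoid [10]. These concern the stability of the adaptation itself under a given signal. To our knowledge, no earlier work gives a boundary over all stimuli of a given power for an instability that a stable identifier induces in a family of stable loops.

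We obtain such a boundary for the model of [2], in the light-damping limit and under the assumptions of Section II. First, we bound the pumping that the identifier can produce, and evaluate the bound for lower triangular identifier matrices. Second, we prove that this bound gives the asymptotically exact stability threshold, with either the true delay or its Padé approximation. Third, we show that a slightly distorted sinusoid reaches the resonance without fine tuning. The proofs use averaging [11] and a storage function obtained from a Lagrange multiplier, as in the S-procedure.

## II. Model

### A. Motivation

After the identifier has locked onto a sinusoid of frequency $\omega$, the oscillator $k_4/(s^2+2\zeta\omega s+\omega^2)$ has response $k_4/(2i\zeta\omega^2)$ at that frequency. The single-sine Bode plot therefore depends on $k_4$ and $\zeta$ only through their ratio. Multiplying both by a small factor $\epsilon$ leaves the plot unchanged, so these data cannot say how light the damping may be. We seek the constraint that stability imposes.

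### B. Formulation

Let $r\in C^2$ be the refuge position, $x\in\mathbb R^2$ the error in the estimated position and velocity, and $q=\hat\omega^2$ the estimated squared frequency. With $b=[0\ \ 1]^\top$, the identifier of [2] is

$$\dot x=A_mx-b(qr+\ddot r),\qquad \dot q=\gamma r\,b^\top Px. \tag{1}$$

Here $\gamma>0$, the matrix $A_m$ is Hurwitz, and $A_m^\top P+PA_m=-Q<0$. The estimated position is $\hat r_1=r+[1\ \ 0]x$. The fish position $y$ obeys

$$\ddot z+2\zeta\hat\omega\dot z+\hat\omega^2z=e,\qquad e=\hat r_1-y,\qquad y=D\,(Ge+k_4z), \tag{2}$$

where $G(s)=(k_1s+k_2)/(s^2+k_3s)$, and $D(s)$ is $e^{-\tau s}$ or its second-order Padé approximation. Put $H=D/(1+GD)$.

Since [2] fits $k_4$ and $\zeta$ separately at each frequency, we allow them to depend on $\hat\omega$. Fix a compact interval $I\subset(0,\infty)$ with nonempty interior. We assume the following throughout.

* **(A1)** The loop with $k_4=0$ is exponentially stable.
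* **(A2)** $\zeta=\epsilon\zeta_0(\hat\omega)$ and $k_4=\epsilon k_0(\hat\omega)$, where $\zeta_0,k_0$ are Lipschitz on $I$ and $k_0$ does not vanish.
* **(A3)** $\sigma(\omega):=\operatorname{Re}\lambda(\omega)>0$ on $I$, where
$$\lambda(\omega)=\zeta_0(\omega)\,\omega+\frac{k_0(\omega)H(i\omega)}{2i\omega}.$$

The loop frozen at $\hat\omega=\omega$ has the slow pole $i\omega-\epsilon\lambda(\omega)+O(\epsilon^2)$. Thus, for small $\epsilon$, every frozen loop is stable, with decay rate $\epsilon\sigma(\omega)$ to leading order.

By (A1), $H$ is convolution with a measure $h$ on $[0,\infty)$ such that $\int e^{\beta s}|h|(ds)<\infty$ for some $\beta>0$. Setting $z=0$ before the starting time $t_0$, we rewrite (2) as

$$\ddot z+2\epsilon\zeta_0\hat\omega\dot z+\hat\omega^2z+\epsilon\,h*(k_0z)=d,\qquad y=\hat r_1-d+\epsilon\,h*(k_0z). \tag{3}$$

The signal $d$ is the sensory error of the loop without the oscillator. It is bounded when $\hat r_1$ is.

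A stimulus, together with an initial state of (1), is *admissible* if $\hat\omega(t)\in I$ for all large $t$. The identifier does not depend on the loop, so we take $t_0$ after the identifier's initial transient. A *free response* is a solution of (3) with $d=\hat r_1=0$.

We call the loop *stable* if its free responses decay exponentially and $z,\dot z,y$ are bounded from every initial state. We call it *unstable* if $y$ grows exponentially along a sequence of times in some free response. By linearity, the actual fish position is then unbounded for all initial states outside a proper affine subspace.

Let $\mathcal S_\epsilon(p,R)$ be the set of stimuli satisfying

$$r(t)^2\le\epsilon R,\qquad \int_s^t r^2\le\epsilon\,\big(p\,(t-s)+R\big)\qquad(t\ge s\ge0). \tag{4}$$

Their power is at most $\epsilon p$, and $R$ limits their peaks and bursts. No bound is placed on $\dot r$.

**Problem 1.** As $\epsilon\to0$, for which $p$ is the loop stable under every admissible stimulus in $\mathcal S_\epsilon(p,R)$?

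**Problem 2.** How much third-harmonic distortion does the tracking of a sinusoid of fixed amplitude tolerate?

## III. Adaptive Identification of General Stimuli

We first determine how much resonant ripple the identifier can produce. Define

$$F(s)=b^\top P(s-A_m)^{-1}b,\qquad K_\omega(s)=(s^2+\omega^2)F(s).$$

For real $\Omega$, the Lyapunov equation gives $2\operatorname{Re}F(i\Omega)=v^*Qv>0$, where $v=(i\Omega-A_m)^{-1}b$.

Let $\mathcal T$ be the space of real finite sums of sinusoids, with constants allowed. Write $\langle\cdot\rangle$ for the time average, and let transfer functions act on $\mathcal T$ by their steady-state response. With $q$ frozen at $\omega^2$, the update in (1) equals $-\gamma\,rK_\omega r$. Its mean moves the estimate, and its component at $2\omega$ pumps the oscillator. This motivates the *pumping gain*

$$g(\omega)=\frac1{4\omega^2}\sup\Big\{\big|\langle e^{-2i\omega t}\rho K_\omega\rho\rangle\big|:\ \rho\in\mathcal T,\ \langle\rho^2\rangle=1,\ \langle\rho K_\omega\rho\rangle=0\Big\}. \tag{5}$$

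The next result shows that $g$ also controls nonstationary stimuli that move the estimate around the band.

**Proposition 1.** *The function $g$ is finite, positive and continuous. Given $R,\eta>0$, there are a smooth function $\Psi$ and a constant $C$ with the following property. Let $T\ge1$ and $\epsilon\le T^{-2}$, and let $r$ be admissible with $r^2\le\epsilon R$. Then $\hat r_1$ is bounded, and for all large $s,t$,*

$$|q(t)-q(s)|\le C\epsilon\,(1+|t-s|). \tag{6}$$

*Moreover, for all large $s$ and with $\omega=\hat\omega(s)$,*

$$\frac1{4\omega^2}\Big|\int_s^{s+T}\dot q\,e^{-2i\omega t}dt\Big|\le\gamma\,(g(\omega)+\eta)\int_s^{s+T}r^2+\Psi(q(s+T))-\Psi(q(s))+C\epsilon. \tag{7}$$

*Proof.* Put $f_1=b^\top Pb>0$, $f_2=b^\top PA_mb$, and $j_\omega(t)=b^\top Pe^{A_mt}(\omega^2+A_m^2)b$ for $t\ge0$. Since $(s^2-A_m^2)(s-A_m)^{-1}=s+A_m$,

$$K_\omega\rho=f_1\dot\rho+f_2\rho+j_\omega*\rho .$$

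For $w=\mu+\cos(2\omega t+\psi)$, integration by parts gives $\langle w\rho K_\omega\rho\rangle=\langle\mathcal B(\rho)\rangle$, where

$$\mathcal B(\rho)=\big(f_2w-\tfrac12f_1\dot w\big)\rho^2+w\rho\,(j_\omega*\rho).$$

Let $\Lambda(\omega,\mu)$ be the supremum of $\langle\mathcal B(\rho)\rangle$ over $\rho\in\mathcal T$ with $\langle\rho^2\rangle=1$. It is finite, convex in $\mu$, and independent of $\psi$. It is jointly continuous because, in the rescaled time $\omega t$, the coefficients vary continuously in the supremum norm and the kernel varies continuously in $L^1$.

*Duality.* Brickman's theorem [12] states that a pair of real quadratic forms maps the unit sphere of $\mathbb R^n$, $n\ge3$, onto a convex set. Applying it to finite-dimensional subspaces of $\mathcal T$, we find that the bounded set

$$\big\{\big(\langle\rho K_\omega\rho\rangle,\ \langle\cos(2\omega t)\,\rho K_\omega\rho\rangle\big):\ \langle\rho^2\rangle=1\big\}$$

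is convex. The choices $\rho=1$ and $\rho=\sqrt2\cos2\omega t$ give the points $(\omega^2F(0),0)$ and $(-3\omega^2\operatorname{Re}F(2i\omega),0)$, which lie on opposite sides of the vertical axis. Hence the concave upper boundary of the set has a supporting line at abscissa $0$. By time translation, its height there is $4\omega^2g(\omega)$. Therefore

$$4\omega^2g(\omega)=\min_\mu\Lambda(\omega,\mu).$$

The same two points show that $\Lambda\ge c|\mu|$ for some $c>0$, locally uniformly in $\omega$. Thus $g$ is continuous. Convexity in $\mu$ and a partition of unity now give a smooth function $\mu(\omega)$ with

$$\Lambda(\omega,\mu(\omega))\le4\omega^2(g(\omega)+\eta)\qquad(\omega\in I).$$

Define $\Psi$ by $\Psi'(\omega^2)=\mu(\omega)/(4\omega^2)$.

*Positivity.* Take $\rho=c+\cos\Omega t+\cos(\Omega+2\omega)t$ with $\Omega>2\omega$. Both tones contribute negatively to $\langle\rho K_\omega\rho\rangle$, so a suitable constant $c$ makes this mean zero. The coefficient of $\rho K_\omega\rho$ at $2\omega$ is $\frac14[K_\omega(i\Omega+2i\omega)+K_\omega(-i\Omega)]$. It tends to $\frac12(f_2+i\omega f_1)\ne0$ as $\Omega\to\infty$, so $g(\omega)>0$.

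*Finite intervals.* For every $\rho\in L^2(\mathbb R)$,

$$\int\mathcal B(\rho)\le\Lambda(\omega,\mu)\int\rho^2. \tag{8}$$

Indeed, if $\rho$ is smooth and compactly supported, repeat it with period $N\pi/\omega$. The result is a uniform limit of elements of $\mathcal T$, so it satisfies the corresponding inequality over one period. Letting $N\to\infty$ gives (8), since $j_\omega$ decays exponentially. The general case follows by density.

*The identifier.* Set $\xi=x+b\dot r+A_mbr$. Then (1) becomes

$$\dot\xi=A_m\xi-(q+A_m^2)br,\qquad -\dot q=\gamma r\,(f_1\dot r+f_2r-b^\top P\xi).$$

By admissibility, $\xi=O(\sqrt\epsilon)$ for large $t$. Since $[1\ \ 0]b=0$, it follows that $\hat r_1$ is bounded. Also $q+\gamma f_1r^2/2$ has derivative $O(\epsilon)$, which proves (6).

Let $\rho$ equal $r$ on $[s,s+T]$ and zero elsewhere. On that interval, variation of constants and (6) give

$$-b^\top P\xi=j_\omega*\rho+O\big(\sqrt\epsilon\,e^{-c(t-s)}+\epsilon^{3/2}T\big)$$

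for some $c>0$. Multiply the equation for $-\dot q$ by $w$, with $\mu=\mu(\omega)$, integrate by parts, and use (8). This yields

$$-\int_s^{s+T}w\dot q\le4\omega^2\gamma\,(g(\omega)+\eta)\int_s^{s+T}r^2+C\epsilon .$$

Maximize over $\psi$ and divide by $4\omega^2$. The term $\mu(\omega)[q(s+T)-q(s)]/(4\omega^2)$ differs from the increment of $\Psi$ by $O(\epsilon^2T^2)=O(\epsilon)$. This proves (7). ∎

For the simplest identifiers, the optimization in (5) reduces to a single number.

**Proposition 2.** *Suppose $A_m$ is lower triangular, so that $F(s)=f_1/(s+a)$ with $a=-(A_m)_{22}$. Then $g(\omega)=\frac\kappa4|F(i\omega)|$, where*

$$\kappa=\sup\big\{\langle(\dot v^2+v^2)\cos2t\rangle:\ v\in\mathcal T,\ \langle v^2\rangle=\langle\dot v^2\rangle=1\big\} \tag{9}$$

*satisfies $1.2505<\kappa\le1.251$.*

*Proof.* Write $\rho=\dot v+av$ with $v\in\mathcal T$, and let $E=\dot v^2+\omega^2v^2$. Then

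$$f_1^{-1}\rho K_\omega\rho=(\dot v+av)(\ddot v+\omega^2v)=\tfrac12\dot E-aE+\tfrac a2\Big(\tfrac{d^2}{dt^2}+4\omega^2\Big)v^2 .$$

The mean vanishes exactly when $\langle\dot v^2\rangle=\omega^2\langle v^2\rangle$. In that case $\langle\rho^2\rangle=(a^2+\omega^2)\langle v^2\rangle$. The coefficient at $2\omega$ is $(i\omega-a)\langle e^{-2i\omega t}E\rangle$. Substituting in (5) and rescaling time gives the formula for $g$.

For $v=c_0+2\sum_{n\ge1}c_n\cos2nt$, we have $\langle v^2\rangle=c_0^2+2\sum c_n^2$, $\langle\dot v^2\rangle=8\sum n^2c_n^2$, and

$$\langle(\dot v^2+v^2)\cos2t\rangle=2\sum_{n\ge1}(2n-1)^2c_{n-1}c_n. \tag{10}$$

*Lower bound.* Take $c_n=(3/4)^n/(2n+1)$ for $n\ge1$. The constraint $\langle v^2\rangle=\langle\dot v^2\rangle$ holds for $c_0=\big(\frac{46}7-\frac83\ln7\big)^{1/2}$. Then (10) equals $\frac43c_0^2+\frac12(c_0-1)>1.9309$. Also $\sum_{n\ge1}c_n^2<0.08083$, so $\langle v^2\rangle<1.544$. The ratio exceeds $1.2505$. Truncating the series and readjusting $c_0$ gives elements of $\mathcal T$ that approach this ratio.

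*Upper bound.* Put $\mu=1.04$ and $\tilde w=\mu-\cos2t>0$. Under the constraint, the objective in (9) equals

$$\mathcal Q(v)=\langle(\mu+\cos2t)v^2-\tilde w\dot v^2\rangle .$$

The associated Sturm–Liouville operator on $\pi$-periodic functions has a simple largest eigenvalue $\Lambda_0$, with a positive eigenfunction $\chi$ [13]. Simplicity makes $\chi$ even. For every $v\in\mathcal T$, integration by parts gives

$$\mathcal Q(v)=\Lambda_0\langle v^2\rangle-\big\langle\tilde w\chi^2\big(\tfrac d{dt}(v/\chi)\big)^2\big\rangle .$$

Hence $\kappa\le\Lambda_0$.

To bound $\Lambda_0$, apply (10) to $\chi$ and use $2c_{n-1}c_n\le s_nc_{n-1}^2+c_n^2/s_n$. This gives $\Lambda_0\le\mu+0.211$, provided positive numbers $s_n$ satisfy $s_1\le0.211$ and

$$(2n-1)^2/s_n+(2n+1)^2s_{n+1}-8.32\,n^2\le0.422\qquad(n\ge1).$$

Take $(s_1,\dots,s_4)=(0.211,\,0.4447,\,0.5385,\,0.5892)$, and $s_n=0.76\,\frac{2n-1}{2n+1}$ for $n\ge5$. For $n=1,\dots,4$, the left side is below $0.4217$, $0.4209$, $0.4161$ and $0.4109$, respectively. For $n\ge5$, it is at most $0.965-0.0168n^2-6.08/(2n+3)<0.422$. ∎

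To attain the bound we must place the estimate accurately. For $0\ne\rho\in\mathcal T$, exactly one value of $\omega^2$ satisfies $\langle\rho K_\omega\rho\rangle=0$. It is the mean of the squared frequencies $\Omega^2$ of $\rho$, each weighted by its power times $\operatorname{Re}F(i\Omega)$.

**Proposition 3.** *Let $\rho,\rho_1\in\mathcal T$, with $\rho\neq0$ and $\langle\rho K_\omega\rho\rangle=0$. Let $q_1$ be the primitive of $-\gamma\rho K_\omega\rho$ whose mean is fixed by*

$$\langle\rho F[q_1\rho]\rangle+\langle\rho K_\omega\rho_1+\rho_1K_\omega\rho\rangle=0. \tag{11}$$

*For small $\epsilon$ and $r=\sqrt\epsilon(\rho+\epsilon\rho_1)$, every solution of (1) satisfies $\limsup_{t\to\infty}|q-\omega^2-\epsilon q_1|\le C\epsilon^2$, with $C$ independent of $\epsilon$.*

In particular, these stimuli are admissible whenever $\omega$ is interior to $I$.

*Proof.* Equation (11) determines the mean because $\langle\rho F\rho\rangle>0$. Let $x_0,x_1$ be the steady states of

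$$\dot x_0=A_mx_0-b(\omega^2\rho+\ddot\rho),\qquad \dot x_1=A_mx_1-b(q_1\rho+\omega^2\rho_1+\ddot\rho_1).$$

By (11), $\gamma b^\top P(\rho x_1+\rho_1x_0)$ has zero mean, so it has a primitive $q_2\in\mathcal T$. Put $\rho_\epsilon=\rho+\epsilon\rho_1$. The errors $\tilde x=x/\sqrt\epsilon-x_0-\epsilon x_1$ and $\tilde q=q-\omega^2-\epsilon q_1-\epsilon^2q_2$ obey

$$\dot{\tilde x}=A_m\tilde x-b\rho_\epsilon\tilde q+O(\epsilon^2),\qquad\dot{\tilde q}=\epsilon\gamma\rho_\epsilon b^\top P\tilde x+O(\epsilon^3).$$

Let $v$ be the steady state of $\dot v=A_mv+b\rho_\epsilon$, and set $\chi=\tilde x+v\tilde q$. Then

$$\dot\chi=A_m\chi+O(\epsilon|\chi|+\epsilon|\tilde q|+\epsilon^2),\qquad\dot{\tilde q}=-\epsilon\gamma(\rho_\epsilon F\rho_\epsilon)\tilde q+O(\epsilon|\chi|+\epsilon^3). \tag{12}$$

The function $\rho_\epsilon F\rho_\epsilon$ has fixed frequencies and a mean bounded below by a positive constant. The transition function of the scalar equation is therefore at most $Ce^{-c\epsilon(t-s)}$.

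For small $\epsilon$, variation of constants shows first that $\chi$ and $\tilde q$ are bounded. It then shows that the upper limits of their magnitudes satisfy $\chi_\infty\le C(\epsilon\tilde q_\infty+\epsilon^2)$ and $\tilde q_\infty\le C(\chi_\infty+\epsilon^2)$. Hence both are $O(\epsilon^2)$. ∎

## IV. Online Internal Model Under Parametric Pumping

We now follow the ripple into the loop. The complex amplitude $Z=\hat\omega^{1/2}z-i\hat\omega^{-1/2}\dot z$ satisfies

$$\dot Z=i\hat\omega Z+\frac{\dot q}{4q}\bar Z-i\hat\omega^{-1/2}(e-2\zeta\hat\omega\dot z). \tag{13}$$

The second term is the pump. Since we have no bound on $\dot q$, we estimate its effect over windows.

Fix $T\ge1$ with $e^{-\beta T}\le1/4$. Put $t_n=t_0+nT$, $\omega_n=\hat\omega(t_n)$ and $Z_n=Z(t_n)$. The quantity $m_n=\sup_{t\le t_n}e^{-\beta(t_n-t)}|z(t)|$ measures the memory of the loop. Define

$$d_n=\int_{t_n}^{t_{n+1}}|d|,\qquad\phi_n=\int_{t_n}^{t_{n+1}}\hat\omega,\qquad\alpha_n=\frac1{4\omega_n^2}\int_{t_n}^{t_{n+1}}\dot q\,e^{-2i\omega_n(t-t_n)}dt .$$

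In this section, the constants $C$ and those in $O(\cdot)$ do not depend on $T$.

**Lemma 1.** *Let $\epsilon\le\delta$. Suppose that $\hat\omega(t)\in I$ and $|q(t)-q(s)|\le L\delta(1+|t-s|)$ for $s,t\ge t_0$. If $\delta$ is small enough in terms of $T$ and $L$, then*

$$Z_{n+1}=e^{i\phi_n}\big[(1-\epsilon T\lambda(\omega_n))Z_n+\alpha_n\bar Z_n\big]+O(\delta|Z_n|+\delta m_n+d_n), \tag{14}$$

$$m_{n+1}\le\tfrac12m_n+C(|Z_n|+d_n). \tag{15}$$

*Moreover, for a suitable constant $C_0$, the quantity $V_n=|Z_n|+4C_0\delta m_n$ satisfies*

$$V_{n+1}\le e^{|\alpha_n|-\epsilon T\sigma(\omega_n)+C\delta}\,V_n+Cd_n,\qquad\sup_{[t_n,t_{n+1}]}|Z|\le C(V_n+d_n). \tag{16}$$

*Proof.* Shift $t_n$ to $0$, write $\omega=\omega_n$ and $\tilde q=q-\omega^2=O(\delta T)$, and take $\delta T^4$ small. The function $Y=e^{-i\omega t}(\omega^{1/2}z-i\omega^{-1/2}\dot z)$ satisfies $Y(0)=Z_n$ and

$$\dot Y=i\omega^{-1/2}e^{-i\omega t}\Big[\tilde qz+2\epsilon\zeta_0\hat\omega\dot z+\epsilon\int_{[0,t]}(k_0z)(t-s)\,h(ds)-\tilde d\,\Big].$$

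Here $\tilde d-d$ is the contribution of $z$ before time $0$, which is $O(\epsilon m_ne^{-\beta t})$. Thus $\int_0^T|\tilde d|\le CN$, where $N=d_n+\delta m_n$. The other terms in the bracket are $O(\delta T\sup|Y|)$, so

$$\sup_{[0,T]}|Y-Z_n|\le C(\delta T^2|Z_n|+N). \tag{17}$$

We make three replacements in those terms.

1. Replace $z$ and $\dot z$ by $\omega^{-1/2}\operatorname{Re}(Z_ne^{i\omega t})$ and its derivative. By (17), this changes $Y(T)$ by $O(\delta^2T^4|Z_n|+N)$.
2. Freeze $\zeta_0\hat\omega$ and $k_0$ at $\omega$. This costs $O(\delta^2T^2|Z_n|)$.
3. Extend the integral against $h$ to $[0,\infty)$. This costs $O(\delta|Z_n|)$, since the tail of $h$ decays exponentially.

The three terms then sum to $\omega^{-1/2}\operatorname{Re}[(\tilde q+2i\epsilon\omega\lambda)Z_ne^{i\omega t}]$. Since $\int_0^Te^{-2i\omega t}dt=O(1)$, integration gives

$$Y(T)=\Big(1-\epsilon T\lambda+\frac i{2\omega}\int_0^T\tilde q\Big)Z_n+\frac{i\bar Z_n}{2\omega}\int_0^T\tilde qe^{-2i\omega t}dt+O(\delta|Z_n|+N).$$

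Expanding $(\hat\omega/\omega)^{\pm1/2}$ converts $Y$ back to $Z$:

$$e^{-i\omega T}Z_{n+1}=Y(T)+\frac{\tilde q(T)}{4\omega^2}e^{-2i\omega T}\,\overline{Y(T)}+O(\delta^2T^2|Y(T)|).$$

By integration by parts, the two coefficients of $\bar Z_n$ add up to $\alpha_n$, and $\alpha_n=O(\delta T^2)$. Also $\phi_n=\omega T+\frac1{2\omega}\int_0^T\tilde q+O(\delta^2T^3)$. This proves (14).

Estimate (17) gives (15) and the second part of (16). For the first part, let $C_0$ exceed the constants in (14) and (15). Then

$$V_{n+1}\le\big(1-\epsilon T\sigma(\omega_n)+|\alpha_n|+C\delta\big)|Z_n|+3C_0\delta m_n+Cd_n,$$

and the factor in parentheses exceeds $3/4$. ∎

**Lemma 2.** *Let $\omega$ be interior to $I$. Let $q_1$ belong to $\mathcal T$, or be continuous and $2\pi/\omega$-periodic, and put $\bar q=\langle q_1\rangle$ and $\check q=\langle q_1e^{-2i\omega t}\rangle$. Given $L,\eta>0$, the following holds for all small $\delta$ and all $\epsilon\le\delta$. If $|q-\omega^2-\delta q_1|\le L\delta^2$ for $t\ge t_0$, and*

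$$\Gamma:=\frac{\delta|\check q|}{2\omega}-\Big|\epsilon\lambda(\omega)-\frac{i\delta\bar q}{2\omega}\Big|\ge\eta\delta, \tag{18}$$

*then the loop is unstable, with growth rate at least $\Gamma/2$.*

*Proof.* Put $\ell_1=i\delta\bar q/(2\omega)-\epsilon\lambda(\omega)$ and $\ell_2=i\delta\check q/(2\omega)$. We have $\phi_n=\omega T+\delta T\bar q/(2\omega)+O(\delta)$, and integration by parts gives $\alpha_n=T\ell_2e^{2i\omega t_n}+O(\delta)$.

Consider a free response. Initially $m_0\le C|Z_0|$. As long as $m_n\le4C|Z_n|$, equation (14) gives $|Z_{n+1}|\ge\frac34|Z_n|$, and (15) then gives $m_{n+1}\le4C|Z_{n+1}|$. So this bound holds for all $n$, and $W_n=Z_ne^{-i\omega t_n}$ satisfies

$$W_{n+1}=W_n+T(\ell_1W_n+\ell_2\bar W_n)+O(\delta|W_n|).$$

Multiplying all $W_n$ by one unit complex number, we may assume $\ell_2>0$. Choose the initial state so that $W_0=1$. Then $U_n=\operatorname{Re}W_n^2$ obeys

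$$U_{n+1}\ge U_n+(2T\Gamma-C\delta)|W_n|^2 .$$

Take $T\ge2C/\eta$ and then $\delta$ small. We obtain $U_{n+1}\ge e^{T\Gamma}U_n$, and hence $|Z_n|\ge e^{nT\Gamma/2}$.

Finally, during the last $2\pi/\omega$ time units of the $n$th window, (3) and (17) give

$$y=\epsilon k_0(\omega)\,\omega^{-1/2}\operatorname{Re}\big(H(i\omega)Z_ne^{i\omega(t-t_n)}\big)+O\big(\epsilon(e^{-\beta T}+\delta T^2)|Z_n|\big).$$

Since $k_0(\omega)H(i\omega)\ne0$, the peaks of $y$ grow like $|Z_n|$ when $T$ is large and $\delta$ is small. ∎

We can now answer **Problem 1**.

**Proposition 4.** *Assume (A1)–(A3), and let*

$$p_*=\min_{\omega\in I}\frac{\sigma(\omega)}{\gamma\,g(\omega)}. \tag{19}$$

*(i) If $0<p<p_*$ and $R>0$, then for all small $\epsilon$ the loop is stable under every admissible stimulus in $\mathcal S_\epsilon(p,R)$.*

*(ii) If $p>p_*$, there are $R>0$, a point $\omega$ interior to $I$, and $\rho,\rho_1\in\mathcal T$ such that the following holds for all small $\epsilon$. The stimulus $r=\sqrt\epsilon(\rho+\epsilon\rho_1)$ lies in $\mathcal S_\epsilon(p,R)$, the estimate satisfies $\hat\omega=\omega+O(\epsilon)$ for large $t$ from every initial state, and the loop is unstable.*

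*Proof.* (i) There is $c>0$ with $\sigma-\gamma pg\ge c$ on $I$. Apply Proposition 1 with $\gamma p\eta\le c/4$. By (6), Lemma 1 applies with $\delta=\epsilon$. By (4) and (7), the exponent in (16) is at most

$$-\tfrac34c\,\epsilon T+C\epsilon+\Psi(q(t_{n+1}))-\Psi(q(t_n)).$$

Choose $T\ge4C/c$, and then $\epsilon$ small. The increments of the bounded function $\Psi$ telescope, so

$$V_n\le Ce^{-c\epsilon Tn/2}V_0+C\sum_{j<n}e^{-c\epsilon T(n-1-j)/2}d_j .$$

Thus free responses decay exponentially. Since $\hat r_1$ and $d$ are bounded, so are $Z$ and $y$.

(ii) By continuity, $\gamma pg(\omega)>\sigma(\omega)$ at some interior point $\omega$. By (5), there is $\rho\in\mathcal T$ with

$$\langle\rho^2\rangle<p,\qquad\langle\rho K_\omega\rho\rangle=0,\qquad\frac\gamma{4\omega^2}\big|\langle e^{-2i\omega t}\rho K_\omega\rho\rangle\big|>\sigma(\omega).$$

For the function $q_1$ of Proposition 3, the last inequality says that $|\check q|/(2\omega)>\sigma(\omega)$.

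Since $K_\omega\rho\ne0$, the signal $\rho$ contains a tone $\rho_\Omega$ of some frequency $\Omega\ge0$ different from $\omega$. For $\rho_1=c\rho_\Omega$, the second average in (11) equals

$$2c\,(\omega^2-\Omega^2)\operatorname{Re}F(i\Omega)\,\langle\rho_\Omega^2\rangle .$$

We can therefore choose $c\in\mathbb R$ so that $\bar q=2\omega\operatorname{Im}\lambda(\omega)$. With $\delta=\epsilon$, (18) then gives

$$\Gamma=\epsilon\Big(\frac{|\check q|}{2\omega}-\sigma(\omega)\Big),$$

a fixed positive multiple of $\epsilon$. Proposition 3 and Lemma 2 prove instability. Finally, $(\rho+\epsilon\rho_1)^2$ has fixed frequencies and mean below $p$ for small $\epsilon$, so (4) holds with a fixed $R$. ∎

The threshold can be written in terms of the two rates in [2]. By (12), the averaged rate at which the identifier learns a sinusoid of frequency $\omega$ and power $\epsilon p$ is $\nu(\omega)=\gamma\epsilon p\operatorname{Re}F(i\omega)$. For lower triangular $A_m$, Proposition 2 shows that $p<p_*$ is equivalent to

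$$\boxed{\ \frac{\nu(\omega)}{\epsilon\sigma(\omega)}<\frac4\kappa\,\frac a{\sqrt{a^2+\omega^2}}\quad\text{for all }\omega\in I,\qquad3.197<\frac4\kappa<3.199.\ } \tag{20}$$

The left side is the learning rate divided by the decay rate of the loop. The plant and the delay enter only through that decay rate.

The stimulus in Proposition 4(ii) is tuned to within $O(\epsilon)$. Near a sinusoid, the identifier performs this tuning itself, which answers **Problem 2**.

**Proposition 5.** *Assume (A1)–(A3). Fix any $\gamma>0$, any amplitude $r_*>0$, and $\omega$ interior to $I$. Consider*

$$r=r_*\cos\omega t+\delta\cos(3\omega t+\psi).$$

*There is a nonempty open set $\Theta$ of phases such that, for each $\psi\in\Theta$, there are $C_1,\delta_0>0$ with the following property for all small $\epsilon$. The loop is stable if $0\le\delta\le\epsilon/C_1$, and unstable if $C_1\epsilon\le\delta\le\delta_0$. As $\gamma\to0$, the fraction of phases in $\Theta$ tends to $1-\frac2\pi|\arg F(i\omega)|$.*

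*Proof.* Write $r_0=r_*\cos\omega t$ and $v=-8\omega^2\cos(3\omega t+\psi)$. In the variables $(x,q-\omega^2)$, system (1) is linear with forcing $-\delta bv$. Its homogeneous part is exponentially stable at $\delta=0$ [2, Proposition 1], and hence uniformly so for small $\delta$. For large $t$, therefore,

$$(x,\,q-\omega^2)=\delta(x_1,q_1)+O(\delta^2),$$

where $(x_1,q_1)$ is the unique $2\pi/\omega$-periodic solution of

$$\dot x_1=A_mx_1-b(q_1r_0+v),\qquad\dot q_1=\gamma r_0u,\qquad u=b^\top Px_1 .$$

The Fourier coefficients $u_k=\langle ue^{-ik\omega t}\rangle$ satisfy

$$u_1=-\tfrac{r_*}2F(i\omega)(\bar q+\check q),\qquad\operatorname{Re}u_1=0,\qquad2i\omega\check q=\tfrac{\gamma r_*}2(u_1+u_3). \tag{21}$$

Averaging the derivative of $x_1^\top Px_1+q_1^2/\gamma$ gives

$$\langle x_1^\top Qx_1\rangle=-2\langle uv\rangle. \tag{22}$$

We claim that $\check q\ne0$. Otherwise (21) and $\operatorname{Re}F(i\omega)>0$ give $\bar q=u_1=u_3=0$. Then (22) forces $x_1=0$. It follows that $q_1=0$ and $v=0$, a contradiction.

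Let $\Theta=\{\psi:|\bar q|<|\check q|\}$, which is open. It is nonempty because $\bar q$ is a linear combination of $\cos\psi$ and $\sin\psi$, and so vanishes for some $\psi$. For $\psi\in\Theta$,

$$\Gamma\ge\frac{\delta(|\check q|-|\bar q|)}{2\omega}-\epsilon|\lambda(\omega)| .$$

Hence Lemma 2 gives instability when $C_1\epsilon\le\delta\le\delta_0$, with $C_1$ large and $\delta_0$ small.

If $\delta\le\epsilon/C_1$, apply Lemma 1 with $\epsilon$ as its small parameter. Integration by parts gives $|\alpha_n|\le C\delta T$. For large $C_1$ and $T$, the exponent in (16) is then below $-\epsilon T\sigma(\omega)/2$, which gives stability.

For the last assertion, put $\varphi=\arg F(i\omega)\in(-\pi/2,\pi/2)$. By (21),

$$\bar q\cos\varphi=-|\check q|\cos(\arg\check q+\varphi). \tag{23}$$

Thus $\psi\in\Theta$ exactly when $|\cos(\arg\check q+\varphi)|<\cos\varphi$. Identity (22) bounds $\langle u^2\rangle$ uniformly in $\gamma$. Hence $q_1-\bar q=O(\gamma)$, and (23) gives $q_1=O(\gamma)$. It follows that $u_1=O(\gamma)$ and $u_3=4\omega^2F(3i\omega)e^{i\psi}+O(\gamma)$. By (21), $\arg\check q=\psi+\text{const}+O(\gamma)$ uniformly in $\psi$, which gives the stated fraction. ∎

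Equation (23) explains why no fine tuning is needed. The update law keeps the detuning $\bar q$ within a fixed multiple of the resonant ripple $|\check q|$.

## V. Examples

Let $A_m$ be lower triangular. The proof of Proposition 4(ii) applies to any waveform satisfying the constraint in (9), with $\kappa$ replaced by that waveform's positive value of the objective. It adjusts one amplitude and adds no frequencies. The stimulus is obtained by rescaling time by $\omega$ and applying $d/dt+a$.

| Stimulus | Waveform $v$, up to scale | Value in (9) | Destabilizing $p$ |
|---|---|---|---|
| One off-center sinusoid | $\sqrt6+2\cos2t$ | $\sqrt6/4$ | $2.05\,p_*$ |
| Two sinusoids | $\sqrt7\cos\frac t2+\cos\frac{5t}2$ | $9\sqrt7/32$ | $1.69\,p_*$ |
| Periodic pulses | truncated series from Proposition 2 | above $1.2505$ | $1.001\,p_*$ |

Simple stimuli thus come within about a factor of two of the worst case. In the first row, the refuge moves sinusoidally about a displaced midpoint. The offset pulls the estimate down to half the stimulus frequency, so the stimulus modulates the oscillator at exactly its resonant pumping frequency.

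## VI. Conclusion

In the lightly damped limit of the model of [2], the identifier can destabilize the loop that it tunes, even though its estimate is nearly constant and every frozen loop is stable. For stimuli that keep the estimate in the stable band, the critical power is given by (19). For lower triangular identifier matrices, it becomes the speed limit (20). Near a sinusoid, the critical third-harmonic distortion has the order of the damping ratio for an open set of phases.

These results are asymptotic, and we have not tested whether parameters fitted to real fish lie in their range. They also concern the realization used in [2], where the estimate sets the oscillator's stiffness. Deleting the $\bar Z$ term in (13) gives another realization with the same single-sine Bode plot and without this pump. Such dependence on the realization is well known for time-varying filters and internal models [14], [15]. Experiments with off-center or slightly distorted sinusoids could therefore help distinguish implementations that single-sine data cannot.
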